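\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\height}{\mathcal{H}}
\newcommand{\leaves}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}

\title{Removing Shared Subtrees Makes the Subtree Kernel Sample-Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subtree kernel compares two trees through a weighted count of their common subtrees. Aza\"is and Ingels studied it on a model in which each class is generated by editing a template tree at a random height of mean $\rho$. Their sufficient training size is exponential in $\rho$ and at least quadratic in the number of leaves. In this paper, we give weight zero to the subtrees observed in both classes. We prove that the same classifier then comes within $\epsilon$ of the Bayes error, with probability $1-\delta$, from $O((1+\sqrt{\rho}+\log(1/\delta))/\epsilon)$ examples, whatever the templates. We determine the worst-case learning curve up to absolute constants: in particular, no weight function and no rule based on the kernel can improve on the order $\sqrt\rho$. With the usual decreasing weights, the classifier can really need exponentially many examples. We also settle the conjecture of Aza\"is and Ingels on shared subtrees. It is false at a fixed sample size, but it holds in their model once the sample size is doubled, and the factor $2$ is sharp. Finally, for $r$ arbitrary edits of templates of height $H$, the optimal risk from $n$ examples per class is shown to be of order $2^rH/n$.
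\end{abstract}

\section{Introduction}

\subsection{Classification of tree data}

Markup documents, parse trees and cell lineages are examples of data that come as trees. A standard way to classify them is to use a convolution kernel \citep{haussler}, which adds up the contributions of the substructures that two trees have in common. The kernel of \citet{collins} and the subtree kernel of \citet{vishwanathan} are of this type. In both, the user chooses the weight of each substructure.

\citet{azais} examined the statistical effect of this choice. On a stochastic model with two classes, they bounded from below the contrast of the subtree kernel, and deduced a sufficient training size by the method of \citet{balcan}. They concluded that leaves should have weight zero, and conjectured that the same is true of all the subtrees found in two classes. This led them to a learned weight, the discriminance, which they assessed experimentally.

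Later work has dealt with the computation of the kernel \citep{mignot} and with the learning of weights for Weisfeiler--Lehman graph kernels, for which \citet{nguyen} bound the generalization gap of a pairwise loss. We know of no improvement of the guarantees of \citet{azais}, and of no lower bound in their model. Subsection~\ref{ss:kernel} fixes the notation needed to present our results in Subsection~\ref{ss:aim}.

\subsection{Rooted trees and subtree kernel}\label{ss:kernel}

\paragraph{Rooted trees} Trees are finite, rooted and considered up to isomorphism. They may be all ordered or all unordered: the proofs are the same. A vertex is internal if it is not a leaf. Its height $\height(v)$ is the length of a longest path going down from $v$, and $\height(T)$ is the height of the root of $T$. We write $\leaves(T)$ for the set of leaves and $\bullet$ for the tree with one vertex. The subtree $T[v]$ consists of $v$ and all its descendants. The number of vertices $v$ with $T[v]=\theta$ is denoted by $N_\theta(T)$, and $\theta$ \emph{occurs} in $T$ if $N_\theta(T)\geq1$.

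\paragraph{Subtree kernel} A weight function $\theta\mapsto w_\theta\geq0$ defines the kernel
\[
K(T,T')=\sum_\theta w_\theta\,N_\theta(T)\,N_\theta(T').
\]

\paragraph{Mean classifier} The training set consists of $2n$ independent trees, $n\geq1$, namely $Y^i_1,\dots,Y^i_n$ from class $i\in\{0,1\}$. As in \citet{balcan} and \citet{azais}, a new tree $X$ is assigned to the class $i$ that maximizes $\sum_jK(X,Y^i_j)$. We break ties with a fair coin. The two classes being equally likely, $\err$ denotes the probability of a mistake given the training set, and $R_n(w)=\E[\err]$ is the risk.

\subsection{Aim of the paper}\label{ss:aim}

In the model of \citet{azais}, a tree of class $i$ is a template $T_i$ of height $H$ in which one subtree has been replaced. The height of the edit is binomial, with mean $\rho$ and variance $\sigma^2=\rho(1-\rho/H)$. For $\rho>H/2$, their argument requires at least $2L^2e^{2\rho}\log(2/\delta)$ examples, where $L=\max_i\#\leaves(T_i)$ and $1-\delta$ is the confidence level. We go beyond this result in three ways.

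\begin{enumerate}
\item We find the optimal sample size in Section~\ref{sec:theory}. For fixed weights, the exponentially small factor in the contrast can be replaced by one of order $1/(1+\sigma)$ (Proposition~\ref{prop:fixed}). Our main result, Theorem~\ref{th:main}, concerns weights that vanish on the subtrees observed in both classes. It gives, for all $\rho$ and with probability at least $1-\delta$,
\[
\err\leq\text{Bayes error}+\frac{12(1+\sigma)+\log(1/\delta)}{n}.
\]
Nothing in this bound depends on the shape of the trees. Theorem~\ref{th:lower} provides a lower bound that matches Theorem~\ref{th:main} and holds for all the rules based on the kernel, including support vector machines.

\item We answer the conjecture of \citet[Remark~5]{azais} in Section~\ref{sec:shared}. Removing the shared subtrees can increase the risk. However, when their counts have the same law in the two classes, it costs at most a factor $2$ in the sample size, and this factor is sharp (Theorem~\ref{th:two}). Keeping them can cost a factor exponential in $\rho$ (Proposition~\ref{prop:fail}).

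\item We allow up to $r$ edits per tree in Section~\ref{sec:several}, with an arbitrary law that may depend on the class. The same weights remain optimal, and the worst-case risk is of order $2^rH/n$ (Theorem~\ref{th:several}).
\end{enumerate}

Section~\ref{sec:concl} discusses the scope of these results. The more computational proofs are in Appendices~\ref{app:binomial} to~\ref{app:several}.

\section{Theoretical study}\label{sec:theory}

This section starts with the model and its known guarantees. We then prove upper bounds, for fixed and for learned weights, and end with the lower bound.

\subsection{Templates and grafts}\label{ss:templates}

Let $T_0$ and $T_1$ be two trees of height $H\geq1$, the \emph{templates}, and let $\tau_0,\dots,\tau_H$ be trees with $\height(\tau_h)=h$, the \emph{grafts}. For $u\in T_i$, the tree $T_i^u$ is obtained by replacing $T_i[u]$ with $\tau_{\height(u)}$. Thus $T_i^u=T_i$ if $u$ is a leaf, and $T_i^u=\tau_H$ if $u$ is the root. The vertices outside the graft keep their height and their number of children.

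Let $\A_i$ be the set of the trees $T_i^u[z]$, where $u\in T_i$ and $z$ is an internal vertex outside the graft. Let $\G$ be the set of the trees other than $\bullet$ that occur in some graft. We assume throughout that
\begin{equation}\label{eq:S}
\A_0,\ \A_1\text{ and }\G\text{ are pairwise disjoint.}\tag{S}
\end{equation}
In words, the two classes resemble each other only through leaves and grafts. Setting
\[
S_i(x,u)=\sum_{\theta\in\A_i}w_\theta N_\theta(T_i^x)N_\theta(T_i^u),
\]
we get from \eqref{eq:S}, when $w_\bullet=0$,
\begin{equation}\label{eq:decomp}
K(T_i^x,T_i^u)=S_i(x,u)+K(\tau_{\height(x)},\tau_{\height(u)}),\qquad
K(T_i^x,T_{1-i}^v)=K(\tau_{\height(x)},\tau_{\height(v)}).
\end{equation}

\paragraph{The comb model} The following example is used for several lower bounds. The template $T_i$ has exactly one internal vertex of each height $k\in\{1,\dots,H\}$. This vertex has $2$ children if $H-k+i$ is even, and $3$ otherwise. The graft $\tau_h$ is the complete $d$-ary tree of height $h$, with $d\geq4$. The height and the number of children of the root of a subtree tell whether it lies in $\A_0$, $\A_1$ or $\G$, so \eqref{eq:S} holds.

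We write $T_i^{(h)}$ for $T_i$ edited at height $h$. Exactly $H-h$ elements of $\A_i$ occur in $T_i^{(h)}$, once each. Any of them determines $h$, which is the largest height of a vertex with $d$ children ($0$ if there is none). Therefore,
\begin{equation}\label{eq:private}
\text{an element of $\A_i$ occurring in $T_i^{(h)}$ occurs in no $T_{i'}^{(h')}$ with $(i',h')\neq(i,h)$.}
\end{equation}

\subsection{The stochastic model and its known guarantees}\label{ss:model}

Let $P$ be a distribution on $\{0,\dots,H\}$ and $G(h)=\sum_{k\leq h}P(k)$. To draw a tree of class $i$, pick $h$ from $P$, pick $u$ uniformly among the $c^i_h$ vertices of height $h$ of $T_i$, and return $T_i^u$. \citet{azais} consider the \emph{binomial case} $P=\mathcal{B}(H,\rho/H)$, in which we take $0<\rho<H$.

The tree $\tau_H$ has probability $P(H)$ in each class. Any other tree of class $i$ belongs to $\A_i$ and is impossible in class $1-i$. The Bayes error is thus
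\[
R^\ast=P(H)/2.
\]

The contrast at $x\in T_i$ is $\Delta_x^i=\E_{u,v}[K(T_i^x,T_i^u)-K(T_i^x,T_{1-i}^v)]$. For $w_\bullet=0$, $\rho>H/2$ and $h<H$, Proposition~2 of \citet{azais} states that $\Delta^i_x\geq P(0)C_{i,h}$ with probability $G(h)$, for an explicit constant $C_{i,h}\leq K(T_i,T_i)/\#\leaves(T_i)$. Their Corollary~3 gives $\err\leq1-G(h)+\delta$ with probability $1-\delta$, for a training set of size
\begin{equation}\label{eq:old}
\frac{2\max_iK(T_i,T_i)^2}{P(0)^2\min_iC_{i,h}^2}\log\frac2\delta\ \geq\ \frac{2L^2}{P(0)^2}\log\frac2\delta .
\end{equation}
This is the size obtained in their proof. Their statement has $e^{2\rho}/H^2$ in place of $P(0)^{-2}$, although $P(0)=(1-\rho/H)^H\leq e^{-\rho}$.

\begin{remark}\label{rem:hyp}
The analysis of \citet[Appendix~A]{azais} rests on the second identity in \eqref{eq:decomp}, which is equivalent to \eqref{eq:S} when all the weights except $w_\bullet$ are positive. Their listed conditions are slightly too weak to imply it, because they let a proper subtree of a graft occur in a template. This case has to be excluded. Indeed, take the comb model with $H\geq3$ and unit weights outside $\bullet$, and change $\tau_2$ into a root carrying $m$ copies of the subtree of height $1$ of $T_1$. At height $2$, one finds $\Delta^0_x=(H-2)P(2)-mP(0)$, which is negative for large $m$. On the other hand, we do not need their assumption that the subtrees at the internal vertices of a template are pairwise distinct. The comb model satisfies all their conditions.
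\end{remark}

Our bounds involve $P$ through the function
\[
\Psi(t)=\sum_{h<H}P(h)\,e^{-tP(h)},\qquad t>0.
\]
It is a Poissonized form of the expected missing mass \citep{good}, that is, of the probability that a new height was not seen in a sample of size $t$.

\begin{lemma}\label{lem:binomial}
In the binomial case, $\Psi(t)\leq3(1+\sigma)/t$ and $\max_hP(h)\leq1/\sigma$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:binomial}.\end{proof}

\subsection{Guarantees for a fixed weight function}

We first keep the kernel of \citet{azais} unchanged. For $h<H$, let
\[
\Gamma_{i,h}=\min_{x\in T_i:\,\height(x)\leq h}\frac{S_i(x,x)}{c^i_{\height(x)}},\qquad
\Gamma_h=\min_i\Gamma_{i,h},\qquad
B=\max_{i,j,u,v}K(T_i^u,T_j^v).
\]
The constant $\Gamma_{i,h}$ takes the place of $C_{i,h}$. Under their conditions and for weights that depend on the height, the ratio above is at least $\big(K(T_i,T_i)-K(T_i[x],T_i[x])\big)/\#\leaves(T_i)$, the quantity from which $C_{i,h}$ is defined.

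\begin{proposition}\label{prop:fixed}
Consider the binomial case and a non-random weight function with $w_\bullet=0$. For any $h<H$ and $\eta>0$, with probability at least $G(h)-\eta$,
\[
\Delta^i_x\geq\frac{\eta}{9(1+\sigma)}\,\Gamma_{i,h}.
\]
Moreover, if $\Gamma_h>0$, then $R_n(w)\leq1-G(h)+4(1+\sigma)B/(\Gamma_h\sqrt n)$.
\end{proposition}
\begin{proof}
We start as in \citet[Appendix~A]{azais}. Since $\height(u)$ and $\height(v)$ have the same law, \eqref{eq:decomp} gives $\Delta_x^i=\E_u[S_i(x,u)]$. Keeping only $u=x$, we obtain $\Delta_x^i\geq P(\height(x))\Gamma_{i,h}$ if $\height(x)\leq h$. Let $t=9(1+\sigma)/\eta$. By Lemma~\ref{lem:binomial}, the heights $k<H$ with $P(k)<1/t$ have total probability at most $e\Psi(t)\leq\eta$. This proves the first claim.

The difference between the two scores of $T_i^x$ has mean $n\Delta_x^i$. It is a sum of $2n$ independent terms, each in an interval of length $B$. By Hoeffding's inequality, it is non-positive with probability at most $\exp(-n(\Delta_x^i/B)^2)$. As $e^{-y^2}\leq e^{1/4-y}$, the heights at most $h$ contribute at most $e^{1/4}\Psi(\sqrt n\,\Gamma_h/B)$ to the risk. We conclude with Lemma~\ref{lem:binomial} and $3e^{1/4}<4$.
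\end{proof}

The factor $P(0)$ and the restriction $\rho>H/2$ have disappeared. The ratio $B/\Gamma_h$ remains, and may itself be exponentially large. Proposition~\ref{prop:fail} will show that this reflects a real weakness of the usual weights.

\subsection{Guarantees for exclusive weights}

A weight function, computed from the training set, is called \emph{exclusive} if
\begin{itemize}
\item $w_\theta=0$ when $\theta$ occurs in training trees of both classes;
\item $w_\theta>0$ when $\theta$ occurs in training trees of exactly one class.
\end{itemize}
The positive values are arbitrary, for instance $1$ or $\lambda^{\height(\theta)}$. Note that $w_\bullet=0$, and that the same data serve for the weights and for the classifier. This is the empirical version of the rule conjectured by \citet{azais}, and it can be read from their annotated DAG reduction of the data. Features present in a single class are known in data mining as jumping emerging patterns \citep{li}.

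\begin{theorem}\label{th:main}
For any templates and grafts satisfying \eqref{eq:S}, any distribution $P$ and any exclusive weight function,
\[
R_n(w)\leq R^\ast+\Psi(n/2).
\]
In addition, for any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\err\leq R^\ast+\Psi(n/4)+\frac{\log(1/\delta)}{n}.
\]
\end{theorem}

A subtree of a graft may be observed in only one class by chance, and so receive a positive weight. The next lemma gives a condition under which this does no harm.

\begin{lemma}\label{lem:correct}
With an exclusive weight function, a tree $X$ of class $i$ is correctly classified if
\begin{enumerate}
\item[(a)] every graft inserted in $X$ occurs in a training tree of class $i$, and
\item[(b)] some element of $\A_i$ occurs both in $X$ and in a training tree of class $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta$ occur in $X$ and in a training tree of class $1-i$. By \eqref{eq:S}, $\theta\notin\A_i$, so $\theta$ is $\bullet$ or occurs in a graft inserted in $X$. By (a), it also occurs in a training tree of class $i$, hence $w_\theta=0$. The score of class $1-i$ is therefore zero. The tree provided by (b) occurs in no tree of class $1-i$. Its weight is positive, and so is the score of class $i$.
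\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We partition the non-root vertices of $T_i$ into \emph{cells}. If $1\leq h<H$ and $c_h^i=2$, each of the two vertices of height $h$ is a cell. For any other $h<H$, all the vertices of height $h$ form one cell. Let $\pi_V$ be the probability that the edited vertex lies in the cell $V$. The cells of height $h$ have total probability $P(h)$, and each of them has probability at least $P(h)/2$. Hence
\begin{equation}\label{eq:cells}
\sum_V\pi_Ve^{-t\pi_V}\leq\Psi(t/2).
\end{equation}

We claim that $T_i^x$ is correctly classified whenever the training set contains a tree $T_i^u$ with $u$ in the cell of $x$. Condition (a) holds because $\height(u)=\height(x)$. If $u=x$, or if both are leaves, then $T_i^u=T_i^x\in\A_i$ and (b) holds. Otherwise, $u$ and $x$ are distinct internal vertices of the same cell, so there is a third vertex $z$ of the same height. It is neither an ancestor nor a descendant of $u$ or $x$. The subtree $T_i[z]\in\A_i$ is thus left intact by both edits, and (b) holds again.

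Let $I_V$ indicate that no training tree of class $i$ was edited in $V$, and let $M_i=\sum_V\pi_VI_V$. The edits at the root contribute exactly $R^\ast$ to the error of any classifier. The claim therefore yields
\[
\err\leq R^\ast+(M_0+M_1)/2.
\]
Since $\E[I_V]\leq e^{-n\pi_V}$, the first inequality follows from \eqref{eq:cells}.

For the second one, write $e^{nM_i/2}=\prod_V\big(1+(e^{n\pi_V/2}-1)I_V\big)$ and expand the product. For any family $\mathcal F$ of cells,
\[
\E\Big[\prod_{V\in\mathcal F}I_V\Big]=\Big(1-\sum_{V\in\mathcal F}\pi_V\Big)^n\leq\prod_{V\in\mathcal F}e^{-n\pi_V}.
\]
With $(e^y-1)e^{-2y}\leq ye^{-y}$ and \eqref{eq:cells}, this gives
\[
\E\big[e^{nM_i/2}\big]\leq\prod_V\big(1+(e^{n\pi_V/2}-1)e^{-n\pi_V}\big)
\leq\exp\Big(\frac n2\sum_V\pi_Ve^{-n\pi_V/2}\Big)\leq e^{n\Psi(n/4)/2}.
\]
The variables $M_0$ and $M_1$ are independent, so $\E[e^{n(M_0+M_1)/2}]\leq e^{n\Psi(n/4)}$. Markov's inequality ends the proof.
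\end{proof}

The last step is the usual product bound for the Laplace transform of a missing mass; see \citet{mcallester} and \citet{benhamou}. The point of the proof is the reduction to at most two cells per height, however large the templates are.

\begin{corollary}\label{cor:size}
In the binomial case, let $\epsilon,\delta\in(0,1)$. An exclusive weight function achieves $\err\leq R^\ast+\epsilon$ with probability at least $1-\delta$ as soon as
\[
n\geq\frac{12(1+\sigma)+\log(1/\delta)}{\epsilon}.
\]
If $\rho\geq H/2$, the condition $n\geq2P(0)^{-1}\log(1/(\epsilon\delta))$ is also sufficient.
\end{corollary}
\begin{proof}
The first part combines Theorem~\ref{th:main} and Lemma~\ref{lem:binomial}. If $\rho\geq H/2$, then $P(h)\geq P(0)$ for all $h$, so $\Psi(n/2)\leq e^{-nP(0)/2}\leq\epsilon\delta$. Apply Markov's inequality to $\err-R^\ast\geq0$.
\end{proof}

To compare with \eqref{eq:old}, take $\epsilon=\delta$. The error level is lower, since $R^\ast<1-G(h)$ for all $h<H$. For fixed $\delta$, the sample size is $O(1+\sqrt\rho)$ instead of at least $L^2e^{2\rho}$. For $H=20$, $\rho=12$ and $\delta=0.05$, for instance, $826$ trees per class suffice, while \eqref{eq:old} exceeds $10^{17}$. Since $L\geq2$, the second condition shows that the improvement persists for arbitrarily small $\delta$.

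\subsection{Optimality}

We call \emph{kernel rule} any classifier, possibly randomized, whose prediction at $X$ depends only on the labeled training set and on the values $K(X,Y^i_j)$. The rule and its weight function may depend on the training set, and even on the templates, the grafts and $P$. The mean classifier, support vector machines and kernel ridge regression are kernel rules, with fixed or learned weights.

\begin{theorem}\label{th:lower}
In the comb model, for any $P$, every kernel rule with $w_\bullet=0$ has risk at least
\begin{equation}\label{eq:lower}
R^\ast+\frac12\sum_{h<H}P(h)(1-P(h))^{2n}.
\end{equation}
If $w_\bullet$ is unrestricted, the same holds with the sum taken over the $h<H$ such that $H-h$ is even. In the binomial case with $n\leq\sigma/4$, these two bounds are at least $1/4$ and $1/9$ respectively.
\end{theorem}
\begin{proof}
Fix $h<H$. With probability $(1-P(h))^{2n}$, no training tree was edited at height $h$. By \eqref{eq:private}, if $w_\bullet=0$, we then have
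\[
K(T_0^{(h)},Y)=K(\tau_h,Y)=K(T_1^{(h)},Y)
\]
for every training tree $Y$. The rule treats $T_0^{(h)}$ and $T_1^{(h)}$ in the same way, and these two trees contribute $P(h)/2$ to its error. Summing over $h$ and adding the edits at the root gives \eqref{eq:lower}.

The difference $\#\leaves(T_0^{(h)})-\#\leaves(T_1^{(h)})$ is an alternating sum of $H-h$ terms $\pm1$. It vanishes when $H-h$ is even, and the two trees then have the same kernel values for any $w_\bullet$.

In the binomial case with $n\leq\sigma/4$, Lemma~\ref{lem:binomial} gives $(1-P(h))^{2n}\geq1-2n/\sigma\geq1/2$. So \eqref{eq:lower} is at least $1/4$, and the second bound is at least a quarter of the probability that $H-h$ is even. With $p=\rho/H$, this probability is $(1+(2p-1)^H)/2$. It exceeds $4/9$, because $|2p-1|^H=(1-4p(1-p))^{H/2}\leq e^{-2\sigma^2}$ and $\sigma\geq4$.
\end{proof}

Suppose that $P(h)\leq3/4$ for all $h<H$, so that $1-P(h)\geq e^{-2P(h)}$. By Theorems~\ref{th:main} and~\ref{th:lower}, the best excess risk of a kernel rule with $w_\bullet=0$, in the worst case over templates and grafts, lies between
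\[
\tfrac12\Psi(4n)\qquad\text{and}\qquad\Psi(n/2)
\]
for every $n$. Exclusive weights are thus optimal up to a factor $8$ in the sample size and a factor $2$ in the excess risk.

\section{Weight of shared subtrees}\label{sec:shared}

A tree is \emph{shared} if it occurs with positive probability in each of the two classes. Given a non-random weight function $w$, let $w^0$ be equal to $0$ on the shared trees and to $w$ elsewhere. \citet[Remark~5]{azais} conjectured that passing from $w$ to $w^0$ generally improves the accuracy. The question can be studied in their own model, because the grafts are shared as well as the leaves.

\subsection{The cost of removing shared subtrees}

Some assumption is needed. If the two classes have the same support, then $w^0$ gives the zero kernel and risk $1/2$, however small the Bayes error is. We assume that the shared subtrees carry no information on the class.

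\begin{theorem}\label{th:two}
\begin{enumerate}
\item Let the classes have arbitrary laws $\mu_0$ and $\mu_1$ on trees. Suppose that the family of counts $N_\theta$, indexed by the shared $\theta$ with $w_\theta>0$, has the same joint law under $\mu_0$ and $\mu_1$. Then, for all $n$,
\[
R_{2n}(w^0)\leq R_n(w).
\]
In the model of Subsection~\ref{ss:model}, this applies to every $w$ with $w_\bullet=0$.
\item For every $n$, there are a binomial comb model and a weight function with $w_\bullet=0$ such that $R_n(w)<R_m(w^0)$ for all $m<2n$, and in particular for $m=n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $K=K^0+K'$, where $K^0$ is the kernel of $w^0$. Fix a tree $X$ with $\mu_i(X)>0$ and let $q=\mu_i\{Y:K^0(X,Y)>0\}$. Any subtree common to $X$ and to a tree of the support of $\mu_{1-i}$ is shared, so $K^0(X,\cdot)$ vanishes on this support. With $w^0$ and $m$ examples per class, $X$ can only be misclassified through a tie, and the probability of a mistake is
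\begin{equation}\label{eq:exact}
\tfrac12(1-q)^m.
\end{equation}

With $w$ and $n$ examples per class, the difference of the scores in favor of class $i$ is
\[
Z=\sum_{j=1}^nK^0(X,Y_j)+\sum_{j=1}^n\big(K'(X,Y_j)-K'(X,Y_j')\big),
\]
where $Y_j\sim\mu_i$ and $Y_j'\sim\mu_{1-i}$ are independent. By assumption, the law of $Z$ does not change if the $Y'_j$ are drawn from $\mu_i$ instead. After this change, consider the event that $K^0(X,\cdot)$ vanishes at all $2n$ trees. It has probability $(1-q)^{2n}$. Exchanging the two samples preserves their law and this event, and on this event it turns $Z$ into $-Z$. The probability of a mistake is therefore at least $\frac12(1-q)^{2n}$, which is \eqref{eq:exact} for $m=2n$. It remains to average over $X$ and $i$.

In the model of Subsection~\ref{ss:model}, a shared tree $\theta\neq\bullet$ belongs to $\G$, so $N_\theta(T_i^u)=N_\theta(\tau_{\height(u)})$. The joint law of these counts depends only on $P$ and the grafts. The second statement is proved in Appendix~\ref{app:sharp}.
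\end{proof}

\subsection{The cost of keeping shared subtrees}

We consider the decreasing weights of the literature and the discriminance of \citet[Section~4]{azais}. For two classes, the latter is defined as follows. From an independent sample, one computes the proportion $a_i$ of the trees of class $i$ in which $\theta$ occurs. Then $w_\theta=f(1-D_\theta)$, where $f(x)=3x^2-2x^3$ and $D_\theta$ is the Euclidean distance from $(a_0,a_1)$ to $\{(1,0),(0,1)\}$.

\begin{proposition}\label{prop:fail}
Consider the binomial comb model with $d=4$ and $\rho=pH$, where $p\in(0,1)$ is fixed and $H\to\infty$. Let $n$ and $w$ depend on $H$. Then $\liminf R_n(w)\geq1/2$ in each of the following cases.
\begin{enumerate}
\item $n\leq3^\rho$, $w_\bullet=0$, and on the other trees $w$ is a non-random, non-increasing function of the height or of the number of vertices.
\item $n\to\infty$, $\log n=o(\sqrt\rho)$, and $w$ is the discriminance learned from $n$ further trees per class.
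\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:fail}.\end{proof}

In the same model, the risk of an exclusive weight tends to $0$ as soon as $n/\sqrt\rho\to\infty$. By \eqref{eq:private} and \eqref{eq:exact}, so does $R_n(w^0)$ for $w_\theta=\lambda^{\height(\theta)}$ with $\lambda>0$. Removing all the shared subtrees can thus be exponentially more effective than removing the leaves alone.

\section{Trees with several edits}\label{sec:several}

In this section, we drop all the assumptions on the law of the edits, except for a bound $r\geq1$ on their number. An \emph{edit set} of $T_i$ is a set $E$ of at most $r$ internal non-root vertices, none of which is a descendant of another. The tree $T_i^E$ is obtained by replacing $T_i[u]$ with $\tau_{\height(u)}$ for all $u\in E$. The set $\A_i$ now consists of the subtrees of all the $T_i^E$ rooted at internal vertices outside the grafts, and we still assume \eqref{eq:S}. A tree of class $i$ is $T_i^E$, where $E$ follows an arbitrary law $Q_i$. The Bayes error is $0$, and Lemma~\ref{lem:correct} holds with the same proof.

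\begin{theorem}\label{th:several}
Any exclusive weight function satisfies
\[
R_n(w)\leq\frac{(2^r+1)H}{n+1}.
\]
Conversely, if $H\geq2r$ and $n\geq2^rH$, there is such a model in which every kernel rule with $w_\bullet=0$ has risk at least $2^rH/(64n)$.
\end{theorem}

The upper bound combines a random-path count, in the manner of \citet{lubell}, with a leave-one-out argument \citep{hlw}.

\begin{proof}
Fix the class $i$. An internal vertex of $T_i$ \emph{survives} $E$ if it is neither in $E$ nor below a vertex of $E$. Let $W(E)$ be the set of the surviving vertices whose internal children all belong to $E$. For $z\in W(E)$, the subtree $T_i^E[z]$ is made of $z$ with the graft $\tau_{\height(c)}$ in place of each child $c$. It belongs to $\A_i$ and does not depend on $E$. Hence $T_i^E$ and $T_i^{E'}$ have an element of $\A_i$ in common whenever $W(E)$ meets $W(E')$.

We first bound the length of a list of edit sets whose sets $W(E)$ are pairwise disjoint. Consider the random walk that starts at the root of $T_i$, moves to a uniformly chosen internal child, and stops when there is none. It visits at most $H$ vertices. We claim that, started from a surviving vertex $v$ with at most $k$ vertices of $E$ below it, the walk visits $W(E)$ with probability at least $2^{-k}$.

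We argue by induction on $\height(v)$. The claim is clear if $v\in W(E)$, which covers the case $\height(v)=1$. Otherwise, $v$ has $s\geq0$ internal children in $E$ and $m\geq1$ surviving children. Each of the latter has at most $k-s$ vertices of $E$ below it. The probability is therefore at least
\[
\frac{m}{m+s}\,2^{-(k-s)}\geq\frac{2^s}{1+s}\,2^{-k}\geq2^{-k}.
\]
If $W(E_1),\dots,W(E_\ell)$ are pairwise disjoint, the walk from the root thus visits at least $\ell2^{-r}$ vertices on average. It follows that $\ell\leq2^rH$.

Now let $E_0$ be the edit set of the new tree, and $E_1,\dots,E_n$ those of the training trees of class $i$. Call $j\in\{0,\dots,n\}$ \emph{exceptional} if $W(E_j)$ meets none of the other $W(E_k)$, or if $E_j$ contains a vertex whose height is represented in none of the other $E_k$. At most $2^rH$ indices are exceptional for the first reason, and at most $H$ for the second. By exchangeability, $0$ is exceptional with probability at most $(2^r+1)H/(n+1)$. If it is not, Lemma~\ref{lem:correct} applies. The lower bound is proved in Appendix~\ref{app:several}.
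\end{proof}

\section{Concluding remarks}\label{sec:concl}

In the model of \citet{azais}, the worst-case difficulty of learning with the subtree kernel is that of observing the heights at which edits take place. Exclusive weights reach this limit with the mean classifier, without tuning and without splitting the data.

The scope of the results should be kept in mind. The lower bounds concern kernel rules, and a classifier with access to other features can do better: in the comb model, the number of children of the root reveals the class unless the root was edited. Section~\ref{sec:shared} concerns the mean classifier, so it does not contradict the good experimental results obtained with the discriminance and support vector machines. Finally, a single mislabeled tree can cancel the exclusive weight of a useful subtree. We leave open the optimal sample size under label noise.

\appendix

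\section{Proof of Lemma~\ref{lem:binomial}}\label{app:binomial}

Let $p=\rho/H$ and $P(H+1)=0$. Take $h\leq H$ such that $s=h-\rho\geq\sigma$. We have
\[
1-\frac{P(h+1)}{P(h)}=1-\frac{(H-h)p}{(h+1)(1-p)}=\frac{s+1-p}{\sigma^2+(s+1)(1-p)}\geq\frac1{1+\sigma},
\]
because $\sigma^2\leq\sigma(s+1-p)$ and $(s+1)(1-p)\leq s+1-p$. Thus $P(h)\leq(1+\sigma)(P(h)-P(h+1))$, and
\[
tP(h)e^{-tP(h)}\leq(1+\sigma)\int_{tP(h+1)}^{tP(h)}e^{-y}\,dy.
\]
The intervals of integration do not overlap, so the heights $h\geq\rho+\sigma$ contribute at most $1+\sigma$ to $t\Psi(t)$. The same computation for $H-h$, which is binomial with the same variance, bounds the contribution of the heights $h\leq\rho-\sigma$. At most $2\sigma+1$ heights remain, and each contributes at most $1/e$. Altogether, $t\Psi(t)\leq3(1+\sigma)$.

For $|y|\leq\pi$, one has $|1-p+pe^{\mathrm iy}|^2=1-4p(1-p)\sin^2(y/2)$ and $|\sin(y/2)|\geq|y|/\pi$. By Fourier inversion,
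\[
P(h)\leq\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\sigma^2y^2/\pi^2}\,dy\leq\frac{\sqrt{\pi/8}}{\sigma}\leq\frac1\sigma .
\]

\section{Proof of the second part of Theorem~\ref{th:two}}\label{app:sharp}

Fix $n$. Take the comb model with $H=2$, $d=4$ and $\rho=2(1-\eta)$, so that $P(0)=\eta^2$ and $P(1)=2\eta(1-\eta)$. Give weights $0$, $1$ and $4$ to the trees of heights $0$, $1$ and $2$. By \eqref{eq:private} and \eqref{eq:exact},
\[
R_m(w^0)=R^\ast+\frac12\sum_{h=0}^1P(h)(1-P(h))^m.
\]
Hence, for all $m<2n$ and as $\eta\to0$,
\begin{equation}\label{eq:gap}
R_m(w^0)-R_{2n}(w^0)\geq\tfrac12P(1)^2(1-P(1))^{2n-1}\sim2\eta^2.
\end{equation}

We now bound $R_n(w)$. The tree $T_i^{(0)}$ has a positive kernel value only with itself. It is misclassified with probability $\frac12(1-P(0))^n=\frac12(1-P(0))^{2n}+O(\eta^2)$. For $X=T_i^{(1)}$,
\[
K(X,T_i^{(1)})=5,\qquad K(X,T_{1-i}^{(1)})=1,\qquad K(X,\tau_2)=4.
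\]
Let $a$ and $b$ be the numbers of training trees edited at height $1$ in classes $i$ and $1-i$. Outside an event of probability at most $2n\eta^2$, no training tree was edited at height $0$. The difference of the scores is then
\[
5a+4(n-a)-b-4(n-b)=a+3b.
\]
It is positive unless $a=b=0$, in which case there is a tie. So $X$ is misclassified with probability at most $\frac12(1-P(1))^{2n}+2n\eta^2$. Weighting these two bounds by $P(0)$ and $P(1)$ gives $R_n(w)\leq R_{2n}(w^0)+O(\eta^3)$. In view of \eqref{eq:gap}, any small enough $\eta$ is suitable.

\section{Proof of Proposition~\ref{prop:fail}}\label{app:fail}

Both cases follow from the next lemma, which expresses that the fluctuations due to the grafts hide the contribution of the templates.

\begin{lemma}\label{lem:noise}
In the comb model, let $w$ be non-random, with $w_\bullet=0$ and $w_\theta\leq1$ for all the $\theta$ in which $\tau_1$ occurs. For any $1\leq j\leq H$,
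\[
R_n(w)\geq\frac12\Big(1-G(j-1)-\max_kP(k)\Big)\,P\big(\{h\geq j:\ w_{\tau_j}d^{\,h-j}>2nH\}\big).
\]
\end{lemma}
\begin{proof}
Fix $h\geq j$ with $w_{\tau_j}d^{h-j}>2nH$, and let
\[
g(k)=K(\tau_h,\tau_k)=\sum_{l=1}^{h}w_{\tau_l}\,d^{h-l}\,d^{k-l}\,\mathbf 1_{\{k\geq l\}}.
\]
Each term is non-decreasing in $k$. For $k\geq j$, the term $l=j$ increases by at least $w_{\tau_j}d^{h-j}$ between $k-1$ and $k$. The values $g(j),\dots,g(H)$ are thus more than $2nH$ apart.

Let $k^i_1,\dots,k^i_n$ be the heights of the edits in the training trees of class $i$, and let $Z=\sum_ag(k^1_a)-\sum_ag(k^0_a)$. Given all these heights except $k^1_1$, at most one value $k^1_1\geq j$ leads to $|Z|\leq nH$. Consequently, $|Z|>nH$ with probability at least $1-G(j-1)-\max_kP(k)$.

The tree $\tau_1$ occurs in each of the $H-h$ elements of $\A_i$ that occur in $T_i^{(h)}$, so these have weight at most $1$. By \eqref{eq:decomp} and \eqref{eq:private}, the score of class $1$ minus the score of class $0$ is within $nH$ of $Z$, both at $T_0^{(h)}$ and at $T_1^{(h)}$. If $|Z|>nH$, these two trees receive the same label and contribute $P(h)/2$ to the error. Summing over $h$ proves the lemma.
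\end{proof}

In the setting of the proposition, $\sigma$ is of order $\sqrt\rho$ and $\max_kP(k)\to0$.

\paragraph{Decreasing weights} Any tree in which $\tau_1$ occurs has weight at most $w_{\tau_1}$. If $w_{\tau_1}=0$, then $K(T_i^{(h)},\cdot)=0$ for $h\geq1$, and $R_n(w)\geq(1-P(0))/2$. Otherwise, rescale the weights so that $w_{\tau_1}=1$ and apply Lemma~\ref{lem:noise} with $j=1$. Since $4^{0.9}>3$, the inequality $4^{h-1}>2nH$ holds for all $h\geq0.9\rho$ when $H$ is large. The probability of these heights tends to $1$.

\paragraph{Discriminance} These weights lie in $[0,1]$, and $w_\bullet=0$. We first check that $w_\theta\geq1/(4n^2)$ unless $(a_0,a_1)$ is $(0,0)$ or $(1,1)$. Assume $a_0\geq a_1$ by symmetry. If $a_0=1$, then $D_\theta\leq a_1\leq1-1/n$. Otherwise, $1/n\leq a_0\leq1-1/n$ and
\[
D_\theta^2\leq(1-a_0)^2+a_0^2=1-2a_0(1-a_0)\leq1-1/n.
\]
In both cases $1-D_\theta\geq1/(2n)$, and $f(x)\geq x^2$ on $[0,1]$.

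Fix $y>0$ and let $j=\lceil\rho-y\sigma\rceil$. By the central limit theorem, $1-G(j-1)\to\Phi(y)\in(0,1)$, where $\Phi$ is the standard normal distribution function. The tree $\tau_j$ occurs in $T_i^{(k)}$ if and only if $k\geq j$. As $n\to\infty$, with probability tending to $1$ it occurs in some but not all of the trees used to learn the weights, and then $w_{\tau_j}\geq1/(4n^2)$.

We apply Lemma~\ref{lem:noise} conditionally on such weights. Since $\log(8n^3H)=o(\sigma)$, the probability of the heights $h$ with $4^{h-j}>8n^3H$ tends to $\Phi(y)$. Therefore $\liminf R_n(w)\geq\Phi(y)^2/2$, and we let $y\to\infty$.

\begin{remark}
With unit weights outside $\bullet$ and $d>2nH$, Lemma~\ref{lem:noise} gives
\[
R_n(w)\geq\tfrac12\big(1-P(0)-\max_kP(k)\big)\big(1-G(1)\big),
\]
however large $n$ is. For fixed weights, a sufficient sample size must therefore depend on the grafts. This is why Proposition~\ref{prop:fixed} involves $B$, which should also replace $\max_iK(T_i,T_i)$ in \eqref{eq:old}.
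\end{remark}

\section{Proof of the lower bound in Theorem~\ref{th:several}}\label{app:several}

Start from the tree in which the vertices of depth less than $r-1$ have two children, those of depths $r-1$ to $H-1$ have one child, and those of depth $H$ are leaves. Let $U$ be the set of the vertices with one child. As $H\geq2r$,
\[
\#U-1=2^{r-1}(H-r+1)-1\geq2^{r-2}H.
\]
Build $T_0$ and $T_1$ from two copies of this tree by attaching extra leaves to the internal vertices. We do so in such a way that the numbers of children of all the internal vertices of $T_0$ and $T_1$ are pairwise distinct and at least $2$. The grafts are paths, so \eqref{eq:S} holds.

For $z\in U$, let $E_z$ consist of the $r-1$ internal vertices that branch off the path from the root to $z$, together with the internal child of $z$ if there is one. It is an edit set. The internal vertices of $T_i^{E_z}$ outside the grafts are $z$ and its ancestors. In the subtree rooted at any of them, the deepest vertex with at least two children is $z$, and its number of children identifies $(i,z)$. Such a subtree therefore occurs in no $T_{i'}^{E_{z'}}$ with $(i',z')\neq(i,z)$. Moreover, $T_0^{E_z}$ and $T_1^{E_z}$ carry the same grafts.

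Fix $z_0\in U$. In both classes, give probability $1/(4n)$ to each $E_z$ with $z\neq z_0$, and the remaining mass to $E_{z_0}$. This is possible since $n\geq2^rH$. For $z\neq z_0$, the set $E_z$ is absent from the training set with probability $(1-1/(4n))^{2n}\geq1/2$. In that case, as $w_\bullet=0$, the trees $T_0^{E_z}$ and $T_1^{E_z}$ have the same kernel values with all the training trees. They then contribute $1/(8n)$ to the error of any kernel rule. The risk is thus at least
\[
\frac{\#U-1}{16n}\geq\frac{2^rH}{64n}.
\]

\end{document}
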